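# SHARP DEPENDENCE ON THE GRAPH ORDER IN GENERALIZATION BOUNDS FOR MESSAGE-PASSING GNNS WITH EDGE FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the sample complexity of message-passing graph neural networks with sum aggregation, edge features and a global readout in every layer, when the components are arbitrary $K$-Lipschitz maps. The existing distribution-free bound for this class asks for a sample size exponential in $n^2\ln n$ on directed graphs of order $n$. For every choice of depth and hidden dimensions, we replace it by an explicit function of polynomial growth in $n$. Once $n$ exceeds a constant, we prove a matching lower bound for all learning algorithms. The two bounds agree up to a constant factor, simultaneously in the sample size $k$, the order $n$, the Lipschitz constant $K$ and the feature bound $M$. For example, with $L\ge2$ layers of constant width $w$, at least the dimension of an input triple, the worst-case gap for large $k$ has order $MK^{3L-5/3}n^{2L-7/3}k^{-1/(3w)}$. The proofs count how many digits the network can transport at each length scale.

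## 1 INTRODUCTION

Message-passing networks often read vector-valued edge features (Gilmer et al., 2017) and pool over the whole graph in each layer (Barceló et al., 2020). With sum aggregation, one such layer can amplify a perturbation by a factor of order $n^2$. We ask how the amount of training data must then grow with $n$.

Anonymous (2026) gave generalization bounds for this architecture by covering the space of graphs, which has dimension $p=nd+n^2d'$. Their Theorem 16 bounds the gap by a quantity of order $\varepsilon+\sqrt{C/k}$, and their estimate of $\ln C$ has order $Ln^2\ln n$. Optimizing $\varepsilon$ gives the rate $k^{-1/(p+3)}$. Their data-dependent Theorem 17 helps when the sample occupies few cells of the cover, which typically fails for features with a density.

We find the exact order of the worst-case gap for the same class and loss. For every architecture we define a function $N(\varepsilon)$ by a short recursion. Order $N(\varepsilon)$ samples suffice for accuracy $\varepsilon$ (Theorem 8), and they are necessary when $n$ exceeds a constant (Theorem 10). For constant width $w\ge 2d+d'$ and fixed small accuracy, the sample complexity has order $n^\beta$ with
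$$\beta=\max\{(4L-1)w+2(L-1)\max(d,d'),\ (6L-7)w\}.$$

Dimensions and Lipschitz constants alone do not yield this answer, because the network behaves differently at different length scales. Messages are bounded, however large the states are. The global term can be very large, but all nodes receive the same value. Hence the leading digits of the states are common to all nodes, and only the lower digits can differ.

**Related Work** Anonymous (2026) use the robustness theorems of Xu & Mannor (2012) and Kawaguchi et al. (2022), following Vasileiou et al. (2024). Covers of the input space also underlie Levie (2023), its directed extension by Rauchwerger & Levie (2025), and Amran et al. (2026). Garg et al. (2020) and Liao et al. (2020) treat networks parametrized by weight matrices. Chen et al. (2026) give nonparametric rates for node regression with linear propagation. Morris et al. (2023) prove matching VC bounds, partly by bit extraction, but without a Lipschitz or margin constraint. To our knowledge, no matching bounds in $n$ were known for the class studied here.

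Covering a composition one map at a time is standard (Bartlett et al., 2017; Schmidt-Hieber, 2020; Jacot et al., 2024), as is the entropy bound of Kolmogorov & Tikhomirov (1959). These tools already give some polynomial upper bound in $n$. Our contribution is the exact order. Viewing a signal as digits that are shifted between levels comes from Avestimehr et al. (2011), and resembles the flows over time of Ford & Fulkerson (1958). Loukas (2020) studied the communication capacity of GNNs in connection with expressivity.

## 2 PRELIMINARIES

**Notation** Norms are Euclidean, $x_+=\max(x,0)$, and $\mathbb 1_{<b}$ is the indicator of $(-\infty,b)$. The first unit vector of any space is $\mathbf v$. We write $\mathcal C(U,r)$ for the least number of sets of diameter at most $r$ that cover $U$. Function classes carry the supremum norm.

**Domain of graphs** A graph $g\in\mathcal G_n$ consists of node features $h_j^{(0)}\in[-M,M]^d$ and edge features $e_{i,j}\in[-M,M]^{d'}$ for $i,j\in[n]$. A missing edge has feature $\mathbf 0$. We assume $n\ge2$ and $M\ge1$. For smaller $M$ the upper bounds apply with $M=1$.

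**Graph neural networks** Layer $l\in[L]$ computes
$$
\begin{aligned}
m_j^{(l)}&=\sum_i\phi^{(l)}(h_j^{(l-1)},e_{i,j},h_i^{(l-1)}),&
s_j^{(l)}&=\sum_i\psi^{(l)}(h_j^{(l-1)},e_{i,j},h_i^{(l-1)}),\\
q^{(l)}&=\sum_j\alpha^{(l)}(h_j^{(l-1)},s_j^{(l)}),&
h_j^{(l)}&=\rho^{(l)}(h_j^{(l-1)},m_j^{(l)},q^{(l)}).
\end{aligned}\tag{1}
$$
These vectors have dimensions $d_1^{(l)},d_2^{(l)},d_3^{(l)},d^{(l)}\ge1$, respectively, and $d^{(0)}=d$. The output is $f(g)=\tau(\frac1n\sum_jh_j^{(L)})\in\mathbb R$. The *components* are $\phi^{(1)},\psi^{(1)},\alpha^{(1)},\rho^{(1)},\dots,\rho^{(L)},\tau$, in this order.

The *architecture* consists of $L$ and all dimensions, including $d$ and $d'$. The largest dimension is $W$. For a given architecture and $K\ge1$, the class $\mathcal H_{L,K}$ of Anonymous (2026) contains the networks whose components are $K$-Lipschitz and satisfy $\phi^{(l)}(\cdot,\mathbf0,\cdot)=\psi^{(l)}(\cdot,\mathbf0,\cdot)=\mathbf0$. We put
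$$t=Kn,\qquad\gamma=Kt^2,\qquad\Lambda=MK\gamma^L=MK^{3L+1}n^{2L}.$$

**Supervised learning** The sample $\mathcal S$ consists of $k$ independent draws from a distribution $\mu$ on $\mathcal G_n\times[0,1]$. The loss is $\ell(x,y)=\min(|x-y|,M_\ell)$. Its means under $\mu$ and over $\mathcal S$ are $\ell_{\exp}(f)$ and $\ell_{\rm emp}(f)$.

Unless stated otherwise, constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the architecture and $M_\ell$. In particular, they do not depend on $n,K,M,k$ or $\varepsilon$.

## 3 SHARP GENERALIZATION BOUNDS FOR PERMUTATION-INVARIANT GNNS

We first define $N(\varepsilon)$. We then show that it bounds the entropy of the class from above, and the size of the largest shattered set from below. The proofs are in Appendix C.

### 3.1 The Profiles

Let
$$R_l=K^ltM,\qquad T=\ln t,\qquad b_l=-(l-1)\ln K.$$
*Level $x$ at stage $l$* means the length $R_le^x$. The arguments of the components of layer $l$ belong to stage $l-1$, and the argument of $\tau$ belongs to stage $L$. At stage $l-1$, the levels $b_l$ and $b_l-T$ are the lengths $tM$ and $M$.

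A *profile* is a right-continuous step function $P:\mathbb R\to\mathbb N_0$ that has finitely many jumps and vanishes for large $x$. We write $\langle P\rangle_x=\int_x^\infty P$. Informally, $P(x)$ counts the coordinates that carry information at level $x$.

**Definition 1.** For $\nu\in\{1,2\}$ let $\pi_0^\nu=\nu d\,\mathbb 1_{<-T}$. For $l\in[L]$ let
$$
\chi_l(x)=\begin{cases}d_3^{(l)},&x<T,\\ \min\{d_3^{(l)},\pi^1_{l-1}(x-T)\},&x\ge T,\end{cases}
$$
$$
\iota_l^\nu(x)=\chi_l(x)+\nu d_1^{(l)}\mathbb 1_{<b_l}(x)+\begin{cases}\pi^\nu_{l-1}(x),&x<0,\\(\pi^1_{l-1}(x)-d_3^{(l)})_+,&x\ge0.\end{cases}
$$
With $\mathrm{cap}_l^\nu=d^{(l)}(1+(\nu-1)\mathbb 1_{<0})$, define $\pi_l^\nu$ by
$$\langle\pi_l^\nu\rangle_x=\min_{y\ge x}\Big\{\langle\iota_l^\nu\rangle_y+\int_x^y\mathrm{cap}_l^\nu\Big\}.\tag{2}$$

Lemma 13 shows that these are profiles. Here $\pi_l^\nu$ describes the states of $\nu$ nodes, $\iota_l^\nu$ the arguments of their updates, and $\chi_l$ the global term. The global sum raises information by $T$ levels. Equation (2) says that information which does not fit at its own level moves down to the next free one.

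**Definition 2.** For $\varepsilon\in(0,1]$ put $u=\Lambda/\varepsilon$. Each component $c$ has the following data.

| $c$ | profile $P_c$ | level $x_c$ | gain $\lambda_c$ |
|---|---|---|---|
| $\phi^{(l)},\psi^{(l)}$ | $\pi^2_{l-1}+d'\mathbb 1_{<b_l-T}$ | $(2l-3)T-\ln u$ | $\gamma^{l-1}$ |
| $\alpha^{(l)}$ | $\pi^1_{l-1}+d_2^{(l)}\mathbb 1_{<b_l}$ | $(2l-2)T-\ln u$ | $t\gamma^{l-1}$ |
| $\rho^{(l)}$ | $\iota_l^1$ | $(2l-1)T-\ln u$ | $t^2\gamma^{l-1}$ |
| $\tau$ | $d^{(L)}$ on $x<0$, and $\pi_L^1$ on $x\ge0$ | $(2L-1)T-\ln u$ | $\gamma^L$ |

Set
$$N_c(\varepsilon)=\exp\langle P_c\rangle_{x_c},\qquad N(\varepsilon)=\max_cN_c(\varepsilon).$$
Let $\varepsilon_k$ be the least $\varepsilon\in(0,1]$ with $N(\varepsilon)\le k$, or $1$ if there is none.

At the stage of the arguments of $c$, the level $x_c$ is the length
$$r_c=\lambda_cM/u\le M.\tag{3}$$

**Lemma 3.** *The function $N$ is continuous. For $\varepsilon\in(0,1]$ and $s\ge1$,*
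$$u^3\le N(\varepsilon)\le u^{3W},\qquad s^3N(\varepsilon)\le N(\varepsilon/s)\le s^{3W}N(\varepsilon).$$

### 3.2 Lipschitz Continuity

For a given network, let $U_c$ be the set of all arguments at which $c$ is evaluated on graphs in $\mathcal G_n$. This set depends only on the components preceding $c$.

**Lemma 4.** *Suppose two networks in $\mathcal H_{L,K}$ differ only in the component $c$, and by at most $\eta$ on $U_c$. Then their outputs differ by $O(\eta\gamma^L/\lambda_c)$ on every graph.*

Perturbations can thus grow by a factor of order $Kt^2$ per layer. Differences between the nodes of one graph grow only by a factor of order $K$.

**Lemma 5.** *For every network in $\mathcal H_{L,K}$, every graph and all nodes $i,j$,*
$$\|m_j^{(l)}\|+\|s_j^{(l)}\|\lesssim tM,\qquad\|h_i^{(l)}-h_j^{(l)}\|\lesssim R_l,\qquad\|q^{(l)}-n\alpha^{(l)}(h_j^{(l-1)},\mathbf0)\|\lesssim tR_{l-1}.$$

### 3.3 Covering Number

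Each component sees only a small part of the information in a graph.

**Proposition 6.** *For every network in $\mathcal H_{L,K}$, every component $c$ and every $\varepsilon\in(0,1]$, we have $\mathcal C(U_c,r_c)\lesssim N_c(\varepsilon)$.*

We can therefore approximate the components one after another.

**Proposition 7.** *Let $\mathcal F=\{(g,y)\mapsto\ell(f(g),y):f\in\mathcal H_{L,K}\}$. There is a constant $C_1\ge M_\ell$ such that $\ln(2\,\mathcal C(\mathcal F,C_1\varepsilon))\lesssim N(\varepsilon)$ for all $\varepsilon\in(0,1]$.*

### 3.4 Generalization Bounds for Every Architecture

**Theorem 8.** *For every architecture there is a constant $C$ with the following property. Let $n\ge2$, $K,M\ge1$, $k\in\mathbb N$ and $\delta\in(0,1)$. For every $\mu$ and every learning algorithm $\mathcal A$ with values in $\mathcal H_{L,K}$, with probability at least $1-\delta$,*
$$|\ell_{\exp}(\mathcal A_{\mathcal S})-\ell_{\rm emp}(\mathcal A_{\mathcal S})|\le C\varepsilon_k+M_\ell\sqrt{\frac{\ln(1/\delta)}{2k}}.$$
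*Moreover, $\mathbb E\sup_{f\in\mathcal H_{L,K}}|\ell_{\exp}(f)-\ell_{\rm emp}(f)|\le C\varepsilon_k$, and $\varepsilon_k\le\Lambda k^{-1/(3W)}$.*

### 3.5 Matching Lower Bounds

A finite set of graphs is *$\eta$-shattered* if every assignment of values $\frac12\pm\eta$ to it is realized by a network in $\mathcal H_{L,K}$.

**Proposition 9.** *For every architecture there is a constant $n_0$ with the following property. For all $n\ge n_0$, $K,M\ge1$ and $\varepsilon\in(0,1]$, some set of at least $N(\varepsilon)$ graphs is $\eta$-shattered, where $\varepsilon\lesssim\eta\le\frac12\min(1,M_\ell)$.*

**Theorem 10.** *Let $n\ge n_0$, $K,M\ge1$ and $k\in\mathbb N$. For every learning algorithm $\mathcal A$, even one with values outside $\mathcal H_{L,K}$, there is a distribution labeled without noise by a network in $\mathcal H_{L,K}$ such that $\mathbb E\,\ell_{\exp}(\mathcal A_{\mathcal S})\gtrsim\varepsilon_k$. With $\mathcal A$ ranging over algorithms with values in $\mathcal H_{L,K}$,*
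$$\sup_{\mathcal A,\mu}\mathbb E\,|\ell_{\exp}(\mathcal A_{\mathcal S})-\ell_{\rm emp}(\mathcal A_{\mathcal S})|\ \asymp\ \inf_{\mathcal A}\sup_\mu\Big(\mathbb E\,\ell_{\exp}(\mathcal A_{\mathcal S})-\inf_{f\in\mathcal H_{L,K}}\ell_{\exp}(f)\Big)\ \asymp\ \varepsilon_k.$$

By Lemma 3, the sample complexity therefore has order $N(\varepsilon)$ for all $\varepsilon$ below a constant.

### 3.6 GNNs of Constant Width

**Corollary 11.** *Suppose all hidden dimensions equal $w\ge2d+d'$. With $u=\Lambda/\varepsilon$,*
$$N(\varepsilon)=\max\Big\{\frac{u^{2w+d}}{t^{w+2d}},\ \frac{u^{2w+d'}}{K^{d'}t^{w+2d'}},\ \frac{u^{3w}}{K^wt^{7w}}\Big\},$$
*where only the first term is present if $L=1$. For fixed $K,M,\varepsilon$, this has order $n^\beta$ with $\beta$ as in the introduction. If $L\ge2$ and $k$ is large enough in terms of $n,K,M$, then*
$$\varepsilon_k=MK^{3L-5/3}n^{2L-7/3}k^{-1/(3w)}.$$

**Remark 12.** For small graphs and wide networks, $p$ may be less than $3W$. Each $U_c$ is a union of at most $n^2$ images of $[-M,M]^p$ under maps that are $O(\lambda_c)$-Lipschitz for the maximum norm. Hence $\mathcal C(U_c,r_c)\le(O(u))^p$, and the same proof gives Theorem 8 with $\Lambda k^{-1/p}$ in place of $\varepsilon_k$. This is the classical rate for Lipschitz functions (von Luxburg & Bousquet, 2004). So the rate $k^{-1/(p+3)}$ is not optimal in this regime either.

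## 4 CONCLUSION

For every fixed architecture, the sample complexity of $\mathcal H_{L,K}$ is polynomial in the graph order, and for $n\ge n_0$ it is given by Definition 2 up to a constant factor. We have not tracked how this factor and $n_0$ grow with depth and width, whereas the bounds of Anonymous (2026) are explicit and do not involve the hidden dimensions. Our results concern the worst case, so their data-dependent bound may still be smaller for concentrated data. The sharp dependence on $n$ under a degree constraint remains open.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It has not been verified by a human or by a proof assistant.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendices A and B contain the auxiliary results, and Appendix C proves the statements of Section 3.

## REFERENCES

O. Amran, T. Gilat, and R. Levie. A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation. arXiv:2602.08785, 2026.

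Anonymous. Generalization bounds for message-passing GNNs on directed graphs with edge features. Under review at ICLR 2027, 2026.

A. S. Avestimehr, S. Diggavi, and D. Tse. Wireless network information flow: A deterministic approach. *IEEE Trans. Inf. Theory*, 57, 2011.

P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, and J.-P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.

P. Bartlett, D. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

J. Chen, C. Donnat, O. Klopp, and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1, 1967.

L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6, 1958.

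V. Garg, S. Jegelka, and T. Jaakkola. Generalization and representational limits of graph neural networks. *ICML*, 2020.

J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, and G. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.

A. Jacot, S. H. Choi, and Y. Wen. How DNNs break the curse of dimensionality: Compositionality and symmetry learning. arXiv:2407.05664, 2024.

K. Kawaguchi, Z. Deng, K. Luh, and J. Huang. Robustness implies generalization via data-dependent generalization bounds. *ICML*, 2022.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.

R. Liao, R. Urtasun, and R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. arXiv:2012.07690, 2020.

A. Loukas. How hard is to distinguish graphs with graph neural networks? arXiv:2005.06649, 2020.

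U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *JMLR*, 5, 2004.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

C. Morris, F. Geerts, J. Tönshoff, and M. Grohe. WL meet VC. *ICML*, 2023.

L. Rauchwerger and R. Levie. A note on graphon-signal analysis of graph neural networks. arXiv:2508.18564, 2025.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48, 2020.

A. Vasileiou, B. Finkelshtein, F. Geerts, R. Levie, and C. Morris. Covered forest: Fine-grained generalization analysis of graph neural networks. arXiv:2412.07106, 2024.

H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 86, 2012.

## A FUNDAMENTALS OF THE PROFILES

**Lemma 13.** *Let $l\in[L]$ and $\nu\in\{1,2\}$.*

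1. *The functions $\iota_l^\nu$ and $\pi_l^\nu$ are profiles with $O(1)$ jumps. They satisfy $\min(\iota_l^\nu,\mathrm{cap}_l^\nu)\le\pi_l^\nu\le\mathrm{cap}_l^\nu$ and $\langle\pi_l^\nu\rangle_x\le\langle\iota_l^\nu\rangle_x$.*
2. *We have $\pi_l^1=\min(\iota_l^1,d^{(l)})$. Both $\iota_l^1$ and $\pi_l^1$ are nonincreasing, constant below $b_l-T$, and zero on $[lT,\infty)$. On $[0,\infty)$ they agree with $\iota_l^2$ and $\pi_l^2$.*
3. *For every $y$ there is $z\le y$ with*
$$\langle\iota_l^\nu\rangle_y=\langle\pi_{l-1}^\nu\rangle_z+d_3^{(l)}(T+z_+-y)_++\nu d_1^{(l)}(b_l-y)_+.$$

*Proof.* We use induction on $l$ and omit indices where possible.

(1) The function $G(y)=\langle\iota\rangle_y+\int_0^y\mathrm{cap}$ is piecewise linear and tends to $\infty$ as $y\to\infty$. The right side of (2) equals $\min_{y\ge x}G(y)-\int_0^x\mathrm{cap}$. The running minimum has at most twice as many linear pieces as $G$. On each piece it is constant, or it equals $G$ and is nondecreasing. Accordingly $\pi=\mathrm{cap}$ or $\pi=\iota\le\mathrm{cap}$. Taking $y=x$ in (2) gives the last inequality.

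(2) Each of the three summands of $\iota_l^1$ is nonincreasing, constant below $b_l-T$, and zero on $[lT,\infty)$. Thus $G$ is convex for $\nu=1$, which gives $\pi_l^1=\min(\iota_l^1,d^{(l)})$. On $[0,\infty)$ the recursion does not involve $\nu$.

(3) Let $\pi^*=\chi_l(\cdot+T)$. It equals $d_3$ on $x<0$ and $\min(d_3,\pi_{l-1})$ on $x\ge0$. The third summand of $\iota$ is $\pi_{l-1}-\pi^*\mathbb 1_{[0,\infty)}$, so
$$\langle\iota\rangle_y=\langle\pi_{l-1}\rangle_y+\int_{y-T}^{y_+}\pi^*+\nu d_1(b_l-y)_+.$$
If $y\le0$, take $z=y$. If $y>0$, use monotonicity to choose $z\in[(y-T)_+,y]$ such that, within this interval, $\pi_{l-1}\ge d_3$ to the left of $z$ and $\pi_{l-1}\le d_3$ to its right. The integral then equals $d_3(T+z-y)+\int_z^y\pi_{l-1}$. ∎

A *bundle* is a formal disjoint union of finitely many bounded intervals $[x,x')$ of levels. Its *load* at a level is the number of intervals containing that level. We allow intervals to be cut, so a bundle is determined by its load.

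**Lemma 14** (Lifting). *Let $B,B'$ be bundles of $O(1)$ intervals with loads $P,P'$. Suppose $\langle P'\rangle_x\le\langle P\rangle_x$ for all $x$. Then there is an injection $B'\to B$ that acts on each of $O(1)$ subintervals as a translation by a nonnegative amount.*

*Proof.* Cut the axis into cells at all endpoints, and process the cells from the top. Match the copies of the current cell in $B'$ with its copies in $B$ as far as possible. If copies in $B'$ remain, the hypothesis at the lower end of the cell shows that the unused part of $B$ in higher cells is long enough to hold them. Fill that part in any order. Each piece so placed exhausts an interval on one side, so there are $O(1)$ pieces. ∎

**Lemma 15** (Encoding). *Let $R>0$. Consider $O(1)$ intervals $\sigma=[x_\sigma,x_\sigma+|\sigma|)$ of load at most $j$, where $j\le W$, and variables $\theta_\sigma\in\{0,1,\dots,\lfloor e^{|\sigma|}\rfloor\}$. There is a linear map $\mathrm{enc}$ into $\mathbb R^j$, in which each variable enters one coordinate, such that*
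$$\|\mathrm{enc}(\theta)-\mathrm{enc}(\theta')\|\asymp D(\theta,\theta'):=\max_\sigma Re^{x_\sigma}|\theta_\sigma-\theta'_\sigma|.$$
*If all intervals lie below level $y$, then $D\le Re^y$ and all coordinates lie in $[0,Re^y/2]$.*

*Proof.* Greedy coloring splits the intervals into $j$ families of disjoint intervals, one for each coordinate. Number a family $1,2,\dots$ from the top, and let its coordinate be $R\sum_i3^{-i}e^{x_i}\theta_i$.

Let $i$ be the first index at which $\theta$ and $\theta'$ differ. For $i'>i$ we have $e^{x_{i'}}|\theta_{i'}-\theta'_{i'}|\le e^{x_i}$. So $i$ attains the maximum in $D$ within this family, and all later terms together change the coordinate by at most half as much as term $i$ does. The last assertion follows from $e^{x_i}\theta_i\le e^y$ and $\sum_i3^{-i}\le\frac12$. ∎

## B GENERALIZATION BOUNDS VIA ENTROPY AND SHATTERING

We use the following standard form of chaining and bounded differences.

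**Proposition 16** (Dudley, 1967; McDiarmid, 1989; see also von Luxburg & Bousquet, 2004). *Let $\mathcal F$ be a totally bounded class of measurable functions with values in $[0,M_\ell]$. Let $\Delta$ be the supremum over $\mathcal F$ of the absolute difference between the mean and the empirical mean of $k$ independent draws. For an absolute constant $C_0$ and all $r_0\in(0,M_\ell]$,*
$$\mathbb E\Delta\le C_0\Big(r_0+\frac1{\sqrt k}\int_{r_0}^{M_\ell}\sqrt{\ln(2\,\mathcal C(\mathcal F,r))}\,dr\Big).$$
*With probability at least $1-\delta$, we have $\Delta\le\mathbb E\Delta+M_\ell\sqrt{\ln(1/\delta)/(2k)}$.*

The next lemma is the usual no-free-lunch argument.

**Lemma 17.** *Suppose $2k$ graphs are $\eta$-shattered and $2\eta\le\min(1,M_\ell)$. Then every algorithm has $\mathbb E\,\ell_{\exp}(\mathcal A_{\mathcal S})\ge\eta/2$ for some distribution labeled by a network in $\mathcal H_{L,K}$.*

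*Proof.* Give the graphs independent uniform labels $\frac12\pm\eta$, and let $\mu$ be uniform on the labeled graphs. At least half of the graphs are missing from the sample, and their labels are conditionally uniform. Since $\ell(x,\frac12+\eta)+\ell(x,\frac12-\eta)\ge2\eta$ for all $x$, the expected loss on each missing graph is at least $\eta$. Some labeling attains the average. ∎

## C PROOFS

**Proof of Lemma 3.** Continuity is clear. By Lemma 13, $P_c\le3W$, and $P_c$ vanishes from level $x_c+\ln u$ on. Hence $N_c\le u^{\max P_c}$. Replacing $\varepsilon$ by $\varepsilon/s$ lowers $x_c$ by $\ln s$. This gives both upper bounds. Also $N_{\psi^{(1)}}=u^{2d+d'}\ge u^3$.

By (3), $x_c\le b_l-T$ for the components of layer $l$, and $x_\tau<0$. Induction with Lemma 13(1) gives $\pi_l^2\ge2$ below $-T$. So the message functions have $P_c\ge3$ below $x_c$. For the other components, $P_c$ is nonincreasing, and below $x_c$ it equals a constant independent of $\varepsilon$. If this constant is at most $2$, then $N_c\le u^2$ for all $\varepsilon$, and $c$ can be dropped from the maximum. All remaining components satisfy $N_c(\varepsilon/s)\ge s^3N_c(\varepsilon)$. ∎

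**Proof of Lemma 4.** The case $c=\tau$ is immediate. An error $\eta$ in the values of $\phi^{(l)},\psi^{(l)},\alpha^{(l)}$ or $\rho^{(l)}$ changes each $h_j^{(l)}$ by at most $t\eta,\ t^2\eta,\ t\eta$ or $\eta$, respectively. Each of these is at most $\eta\gamma^l/(K\lambda_c)$.

In a later layer, an error $\eta'$ in the states causes errors $O(t\eta')$ in $m$ and $s$, then $O(t^2\eta')$ in $q$, and then $O(\gamma\eta')$ in the new states. The readout contributes a final factor $K$. ∎

**Proof of Lemma 5.** The zero-edge condition gives $\|\phi(h,e,h')\|\le K\|e\|$, and the same holds for $\psi$. This proves the first bound. All nodes receive the same $q^{(l)}$, so
$$\|h_i^{(l)}-h_j^{(l)}\|\le K\big(\|h_i^{(l-1)}-h_j^{(l-1)}\|+O(tM)\big).$$
The second bound follows by induction, since $M\le tM\le R_{l-1}$. By the first two bounds, each of the $n$ summands of $q^{(l)}$ is within $O(KR_{l-1})$ of $\alpha^{(l)}(h_j^{(l-1)},\mathbf0)$. ∎

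**Proof of Proposition 6.** We repeatedly use that a set of diameter $O(R)$ in $\mathbb R^j$, with $j=O(1)$, is covered by $O(\max(1,R/r)^j)$ sets of diameter $r$.

A *configuration* is a graph together with $\nu$ nodes, not necessarily distinct. Say that a function of the configuration, belonging to stage $l$, *costs $F$ at level $x$* if the configurations can be split into $O(e^F)$ cells on each of which it varies by $O(R_le^x)$. We prove the following for all real $x,y$.

- $(A_l)$: The $\nu$ states after layer $l$ cost $\langle\pi_l^\nu\rangle_x$ at level $x$.
- $(B_l)$: The arguments of $\rho^{(l)}$ at the $\nu$ nodes cost $\langle\iota_l^\nu\rangle_y$ at level $y$.

Statement $(A_0)$ holds because $M=R_0e^{-T}$.

Assume $(A_{l-1})$. Given $y$, take $z\le y$ from Lemma 13(3) and resolve the states at level $z$. By Lemma 5, on each cell $q^{(l)}$ varies by $O(tR_{l-1}(e^z+1))$, which is level $T+z_+$. Refining it to level $y$ costs $d_3^{(l)}(T+z_+-y)_+$. The $\nu$ vectors $m_j^{(l)}$ are bounded at level $b_l$, so they cost $\nu d_1^{(l)}(b_l-y)_+$. The total is $\langle\iota_l^\nu\rangle_y$, which proves $(B_l)$.

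Assume $(B_l)$ and let $y\ge x$. Resolve the arguments at level $y$. Since $R_l=KR_{l-1}$, this resolves the new states at level $y$. Refining the first state to level $x$ costs $d^{(l)}(y-x)$. If $\nu=2$, Lemma 5 shows that the second state is now resolved at level $\min(y,x_+)$. Refining it costs $d^{(l)}(\min(y,0)-x)_+$. The added costs sum to $\int_x^y\mathrm{cap}_l^\nu$, and minimizing over $y$ proves $(A_l)$.

For $\rho^{(l)}$ the proposition is $(B_l)$ with $\nu=1$. For $\alpha^{(l)}$ and the message functions, use $(A_{l-1})$ and also resolve $s_j^{(l)}$ or $e_{i,j}$. These are bounded at levels $b_l$ and $b_l-T$. For $\tau$, resolve one final state at level $0$. By Lemma 5 this resolves the mean state at level $0$, and refining the mean costs $-d^{(L)}x_\tau$. ∎

**Proof of Proposition 7.** *Centering.* On the graph whose features are all zero, we have $m=s=\mathbf 0$, and all nodes have the same state. Subtract from each intermediate quantity its value on this graph, and translate the components accordingly. This preserves the Lipschitz and zero-edge conditions. Thus $f=f^\circ+b$, where $b\in\mathbb R$ and all components of $f^\circ$ vanish at the origin. Induction gives $\|h_j^{(l)}\|\lesssim\gamma^lM$ in $f^\circ$, so $|f^\circ|\lesssim\Lambda$. In such a network, $U_c$ is a union of continuous images of a cube, each containing the origin. Hence $U_c$ is connected.

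*One component.* Fix the components preceding $c$. By Proposition 6, cover $U_c$ by $O(N(\varepsilon))$ nonempty relatively closed subsets of diameter at most $r_c$. Choose a point in each, one of them the origin. For a candidate $F$ for $c$, record the integer parts of the coordinates of $F/(Kr_c)$ at these points.

The intersection graph of the cover is connected. Along each edge of a spanning tree, each recorded integer changes by at most $2$. So there are $e^{O(N(\varepsilon))}$ records. Two candidates with the same record differ by $O(Kr_c)$ on $U_c$. Choose one admissible candidate for each record that occurs.

*All components.* Replace the components of $f^\circ$ in order. At each step use the representatives belonging to the replacements already made. By Lemma 4, each step changes the output by $O(Kr_c\gamma^L/\lambda_c)=O(\varepsilon)$. At most $e^{O(N(\varepsilon))}$ networks can result.

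Finally, all offsets $b$ outside an interval of length $O(\Lambda)$ give the constant loss $M_\ell$. Discretizing that interval with spacing $\varepsilon$ takes $O(u)$ points, and $u\le N(\varepsilon)$. The loss is $1$-Lipschitz in the prediction, so the claim follows. ∎

**Proof of Theorem 8.** Put $r_0=C_1\varepsilon_k$. If $r_0\ge M_\ell$, the bounds on the gap are trivial. Otherwise $\varepsilon_k<1$ and $N(\varepsilon_k)=k$. For $r\in[r_0,M_\ell]$, Proposition 7 and Lemma 3 give
$$\ln(2\,\mathcal C(\mathcal F,r))\lesssim N(r/C_1)\le k(r_0/r)^3.$$
Since $\int_{r_0}^\infty(r_0/r)^{3/2}dr=2r_0$, Proposition 16 gives both bounds. The estimate of $\varepsilon_k$ follows from $N(\varepsilon)\le u^{3W}$. ∎

**Proof of Proposition 9.** Choose $c$ with $N_c(\varepsilon)=N(\varepsilon)$. We may assume that $c$ is not a $\phi^{(l)}$. Let $l^*$ be its layer, with $l^*=L+1$ for $\tau$. Put $\nu=2$ if $c=\psi^{(l^*)}$, and $\nu=1$ otherwise. Restrict all profiles to levels at least $x_c$, and recall that $x_c<0$.

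We will divide the nodes into $O(1)$ groups, the first $\nu$ of which are *marked*. Steps 1 and 2 plan the routes along which digits travel to the arguments of $c$. Steps 3 and 4 realize the plan by graphs and components. Step 5 assigns the labels.

*Step 1: slots.* We first divide the negative levels among the marked groups $a\in[\nu]$. If $\nu=1$, let $\pi_{l,1}=\pi_l^1$ and $\iota_{l,1}=\iota_l^1$.

If $\nu=2$, cut $[x_c,0)$ into $O(1)$ cells at all $b_l$ and at all jumps of all $\pi_l^2$ and $\iota_l^2$. Let $\pi_{l,1}$ equal $\lceil\pi_l^2/2\rceil$ on the upper half of each cell and $\lfloor\pi_l^2/2\rfloor$ on the lower half. Let $\pi_{l,2}=\pi_l^2-\pi_{l,1}$. Split $\iota_l^2$ in the same way.

In both cases, on negative levels we have $\pi_{l,a}\le d^{(l)}$ and
$$\iota_{l,a}=\pi_{l-1,a}+d_1^{(l)}\mathbb 1_{<b_l}+\chi_{l,a},$$
where the $\chi_{l,a}$ are nonnegative integers with sum $d_3^{(l)}$. Put $\Omega_l=\langle\iota_l^\nu\rangle_0-\langle\pi_l^\nu\rangle_0$. Then
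$$\int_x^0(\pi_{l,a}-\iota_{l,a})\le\Omega_l/\nu\qquad(x_c\le x\le0).\tag{4}$$
For $\nu=1$ this is the inequality $\langle\pi_l^\nu\rangle_x\le\langle\iota_l^\nu\rangle_x$. For $\nu=2$ it is half of that inequality whenever $x$ is an endpoint of a cell. Rounding is monotone, so the integrand does not change sign within a cell. Hence (4) holds for all $x$.

A *slot* is one of the following bundles.

| slot | role | stage | load |
|---|---|---|---|
| $\mathsf C^l$ | part of $h^{(l)}$ common to all nodes | $l$ | $\pi_l^1$ on $x\ge0$ |
| $\mathsf H_a^l$ | rest of $h^{(l)}$ in group $a$ | $l$ | $\pi_{l,a}$ on $x<0$ |
| $\mathsf M_a^l$, $\mathsf S_a^l$ | $m^{(l)}$, $s^{(l)}$ in group $a$ | $l-1$ | $d_1^{(l)}\mathbb 1_{<b_l}$, $d_2^{(l)}\mathbb 1_{<b_l}$ |
| $\mathsf Q^l$ | $q^{(l)}$ | $l-1$ | $\chi_l$ |
| $\mathsf E$ | an edge feature | $l^*-1$ | $d'\mathbb 1_{<b_{l^*}-T}$ |

The load of each slot is at most the dimension of the corresponding vector. The slot $\mathsf C^0$ is empty.

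*Step 2: strands.* We define injections that run backwards through the network.

(a) Shift the part of $\mathsf Q^l$ at levels at least $T$ down by $T$, onto a sub-bundle of $\mathsf C^{l-1}$. This is possible by the definition of $\chi_l$. Let $\mathsf I^l$ be the union of the rest of $\mathsf C^{l-1}$, of $\mathsf Q^l$, and of $\mathsf H_a^{l-1}$ and $\mathsf M_a^l$ for $a\in[\nu]$. Its load is $\iota_l^\nu$.

(b) Map $\mathsf C^l$ into $\mathsf I^l$ without changing levels, which Lemma 13(2) permits. The unused part of $\mathsf I^l$ at nonnegative levels has length $\Omega_l$. Divide it into $\nu$ parts of equal length.

(c) For $a\in[\nu]$, form the union of the $a$-th of these parts, of $\mathsf H_a^{l-1}$ and $\mathsf M_a^l$, and of a share of load $\chi_{l,a}$ of the negative levels of $\mathsf Q^l$. The shares are chosen disjoint. By (4) and Lemma 14, $\mathsf H_a^l$ maps into this union without lowering any level.

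Next take a starting bundle of load $P_c$:

- for $\psi^{(l^*)}$, the union of $\mathsf C^{l^*-1},\mathsf H_1^{l^*-1},\mathsf H_2^{l^*-1}$ and $\mathsf E$;
- for $\alpha^{(l^*)}$, the union of $\mathsf C^{l^*-1},\mathsf H_1^{l^*-1}$ and $\mathsf S_1^{l^*}$;
- for $\rho^{(l^*)}$, the bundle $\mathsf I^{l^*}$;
- for $\tau$, the union of $\mathsf C^L$ and $d^{(L)}$ extra copies of $[x_c,0)$.

Follow each point through the injections for as long as one is defined. The injections that are used have images disjoint from each other and from the starting bundle, so trajectories never merge. After $O(1)$ cuts, the starting bundle consists of intervals that move rigidly. Call them *strands*. Their lengths satisfy $\sum_\sigma|\sigma|=\ln N(\varepsilon)$.

A strand that stops in $\mathsf Q^l$ lies below level $T$ there. Give it a new *carrier* group $a$, with slots of its own. Place the strand $T$ levels lower in $\mathsf M_a^1$, $\mathsf S_a^1$ and $\mathsf H_a^1,\dots,\mathsf H_a^{l-1}$. If $c=\tau$, also give each extra strand a carrier $a$, and place it at its own levels in $\mathsf M_a^1$ and $\mathsf H_a^1,\dots,\mathsf H_a^L$. All these placements lie below level $0=b_1$. Finally add $Z=2LW$ *sender* groups, whose slots contain no strands.

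The number $J$ of groups is bounded by a constant $n_0$. For $n\ge n_0$, partition $[n]$ into groups $V_1,\dots,V_J$ with $|V_a|\ge n/(2J)$.

*Step 3: intended values.* Give each strand a variable $\theta_\sigma\in\{0,\dots,\lfloor e^{|\sigma|}\rfloor\}$. There are at least $N(\varepsilon)$ vectors $\theta$. For a slot $\mathsf X$ at stage $l$, apply Lemma 15 with $R=R_l$ to the strands it contains. This gives $\mathrm{enc}_{\mathsf X}$ and $D_{\mathsf X}$, both zero if there are no strands. Step 2 and $R_l=KR_{l-1}$ imply, for every group $a$,
$$
D_{\mathsf C^l}\le K\max(D_{\mathsf C^{l-1}},D_{\mathsf Q^l}),\qquad
D_{\mathsf H_a^l}\le K\max(D_{\mathsf C^{l-1}},D_{\mathsf Q^l},D_{\mathsf H_a^{l-1}},D_{\mathsf M_a^l}).\tag{5}
$$

The slots $\mathsf H,\mathsf M,\mathsf S,\mathsf E$ lie below a level whose length we call $\bar R$. It equals $R_l$ for $\mathsf H_a^l$ with $l\ge1$. It equals $tM$ for $\mathsf M_a^l$ and $\mathsf S_a^l$, and $M$ for $\mathsf H_a^0$ and $\mathsf E$. For a small constant $\kappa>0$, give such a slot $\mathsf X_a$ the value
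$$\kappa\big(a\bar R\,\mathbf v+\mathrm{enc}_{\mathsf X_a}(\theta)\big),$$
with $a=1$ for $\mathsf E$. The first term identifies the group. This defines $h_a^{(0)}(\theta)$, $m_a^{(l)}(\theta)$, $s_a^{(l)}(\theta)$ and an edge feature $\xi(\theta)$. For $l\ge1$, let $h_a^{(l)}(\theta)$ be the value of $\mathsf H_a^l$ plus $\mathrm{enc}_{\mathsf C^l}(\theta)$. Let $q^{(l)}(\theta)=\mathrm{enc}_{\mathsf Q^l}(\theta)$.

A nonzero value of $D_{\mathsf C^l}$ is at least $R_l$, so for small $\kappa$ it dominates all terms that carry a factor $\kappa$. Therefore
$$\|h_a^{(l)}(\theta)-h_{a'}^{(l)}(\theta')\|\asymp D_{\mathsf C^l}(\theta,\theta')+\begin{cases}D_{\mathsf H_a^l}(\theta,\theta'),&a=a',\\ \bar R,&a\ne a'.\end{cases}\tag{6}$$
The same relation holds for $m$ and $s$, with their own slots and without the first term. In particular, the arguments of $\alpha^{(l)}$ in different groups are at distance $\gtrsim R_{l-1}$, and so are those of $\rho^{(l)}$. For $l\ge2$ the states provide this separation. For $l=1$ it comes from $s^{(1)}$ and $m^{(1)}$.

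*Step 4: graphs and the components preceding $c$.* In the graph $g_\theta$, the nodes of $V_a$ have feature $h_a^{(0)}(\theta)$.

Divide $[M/2,M]$ into $Z$ equal windows. Assign a window $I$ and a sender group $V$ of its own to each coordinate of each $m^{(l)}$ and $s^{(l)}$. Suppose the intended value of this coordinate in group $a$ is $y$. Give all edges from $V$ to $V_a$ the feature
$$\big(\min I+y/(K|V|)\big)\mathbf v.$$
Since $0\le y\le\kappa(J+1)tM$, the coefficient lies in the lower half of $I$ for small $\kappa$. All remaining edges get the feature $\xi(\theta)$. For small $\kappa$, we have $g_\theta\in\mathcal G_n$, the first coordinate of $\xi(\theta)$ is below $M/2$, and every edge feature has norm at least $\kappa M$.

Let the corresponding coordinate of $\phi^{(l)}$ or $\psi^{(l)}$ be $K\operatorname{dist}(e_1,\mathbb R\setminus I)$, where $e_1$ is the first coordinate of the edge feature. The windows have disjoint interiors, so these message functions are $K$-Lipschitz. They vanish on zero edges, and their sums are exactly the intended values.

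For $\alpha^{(l)}$, write $\mathrm{enc}_{\mathsf Q^l}=F_0+\sum_aF_a$. Here $F_0$ collects the terms of the strands that continue to $\mathsf C^{l-1}$, and $F_a$ is the term of the strand carried by group $a$, if there is one. Prescribe
$$\alpha^{(l)}\big(h_a^{(l-1)}(\theta),s_a^{(l)}(\theta)\big)=F_0(\theta)/n+F_a(\theta)/|V_a|.$$
The sum over all nodes is $q^{(l)}(\theta)$. Every strand involved lies exactly $T$ levels lower in an argument, and $e^T/n=K$. This gives three estimates.

- The first term changes by $O(KD_{\mathsf C^{l-1}})$.
- Within a group, the second term changes by $O(KD_{\mathsf H_a^{l-1}})$ if $l\ge2$, and by $O(KD_{\mathsf S_a^1})$ if $l=1$.
- The second term always has norm $O(KR_{l-1})$.

By (6) and the separation of the groups, the prescription is well defined and $O(K)$-Lipschitz.

For $\rho^{(l)}$, prescribe the value $h_a^{(l)}(\theta)$ at $(h_a^{(l-1)}(\theta),m_a^{(l)}(\theta),q^{(l)}(\theta))$. By (5), (6) and the same separation, this is also well defined and $O(K)$-Lipschitz.

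A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). We extend both prescriptions coordinatewise. By induction, all quantities computed before $c$ take their intended values on $g_\theta$.

*Step 5: labels.* The *marked evaluations* of $c$ are those on edges from $V_2$ to $V_1$ for $\psi$, those on nodes of $V_1$ for $\alpha$ or $\rho$, and the only evaluation for $\tau$. They form a fraction $\vartheta\ge(2J)^{-2}$ of all evaluations. On $g_\theta$ they share one argument $z_\theta$.

We claim that $\|z_\theta-z_{\theta'}\|\gtrsim r_c$ for $\theta\ne\theta'$. For $c\ne\tau$, every strand occurs at levels at least $x_c$ in a slot of this argument, so the claim follows from (6) and Lemma 15. For $c=\tau$, encode the $d^{(L)}$ extra strands in distinct coordinates of the final states. No other strands lie in the slots $\mathsf H_a^L$. If $D_{\mathsf C^L}>0$, the mean states differ by $\gtrsim R_L$. Otherwise some extra variable differs, and its coordinate of the mean differs by $\gtrsim r_c$.

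By (6), every unmarked argument on any $g_{\theta'}$ is at distance $\gtrsim M\ge r_c$ from $z_\theta$. For $c=\psi^{(l^*)}$, so is every argument with a zero edge. Hence there is a constant $\kappa'\in(0,\kappa]$ such that the balls of radius $r=\kappa'r_c$ around the $z_\theta$ are disjoint and avoid all these arguments. Given signs $\omega_\theta\in\{\pm1\}$, let $c$ be the $K$-Lipschitz map
$$z\mapsto K\sum_\theta\omega_\theta\,(r-\|z-z_\theta\|)_+\,\mathbf v.$$
On $g_\theta$ it equals $\omega_\theta Kr\mathbf v$ at marked evaluations and zero at the others.

Choose the components after $c$ as
$$\phi=\mathbf 0,\quad\psi(h,e,h')=K\operatorname{med}(-\|e\|,h'_1,\|e\|)\,\mathbf v,\quad\alpha(h,s)=Ks_1\mathbf v,\quad\rho(h,m,q)=Kq_1\mathbf v,\quad\tau(x)=Kx_1,$$
where subscripts denote first coordinates and $\operatorname{med}$ is the median. These maps are $K$-Lipschitz and satisfy the zero-edge condition. As long as the median equals $h_1'$, each full layer multiplies the mean state by $\gamma$. In all four cases for $c$, the output is then
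$$\omega_\theta\,\vartheta\,rK\gamma^L/\lambda_c=\omega_\theta\,\vartheta\kappa'\varepsilon.$$

In this computation, a state produced by $c=\rho^{(l^*)}$ itself has norm at most $Kr=\kappa'\gamma^{l^*}M/u\le\kappa M$. Every other state after $c$ is the same at all nodes and has norm at most that of the output, hence at most $\kappa M$. All edge features have norm at least $\kappa M$, so the median does equal $h'_1$.

The network now has $C_2K$-Lipschitz components for a constant $C_2\ge1$. Multiply the output of the $j$-th component by $C_2^{-j}$, and let each component first undo the scaling of its arguments. Its Lipschitz constant becomes at most $C_2^{-j}\cdot C_2K\cdot C_2^{j-1}=K$, and the zero-edge condition persists. Finally add $\frac12$ to $\tau$.

The resulting network lies in $\mathcal H_{L,K}$ and maps $g_\theta$ to $\frac12+\omega_\theta\eta$, where $\eta=C_2^{-(4L+1)}\vartheta\kappa'\varepsilon$. The signs were arbitrary, so the graphs are distinct and $\eta$-shattered. Decreasing $\kappa'$ ensures $2\eta\le\min(1,M_\ell)$. ∎

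**Proof of Theorem 10.** By continuity $N(\varepsilon_k)\ge k$, so Lemma 3 gives $N(\varepsilon_k/2)\ge2k$. Proposition 9 and Lemma 17 prove the first assertion, and with it the lower bound on the excess error.

Apply that assertion to an algorithm that returns a network of zero empirical error whenever one exists. This gives the lower bound on the gap. Both upper bounds follow from Theorem 8, using an approximate empirical risk minimizer for the excess error. ∎

**Proof of Corollary 11.** Induction in Definition 1 gives, for $l\ge1$,
$$\pi_l^1=w\mathbb 1_{<lT},\qquad\pi_l^2=w\mathbb 1_{<lT}+w\mathbb 1_{<0}.$$
Moreover $\iota_1^1=w\mathbb 1_{<T}+w\mathbb 1_{<0}+d\,\mathbb 1_{<-T}$, and $\iota_l^1=w(\mathbb 1_{<lT}+\mathbb 1_{<0}+\mathbb 1_{<b_l})$ for $l\ge2$. Integrating,
$$N_{\rho^{(1)}}=u^w\Big(\frac ut\Big)^w\Big(\frac u{t^2}\Big)^d,\qquad N_{\psi^{(2)}}=u^w\Big(\frac ut\Big)^w\Big(\frac u{Kt^2}\Big)^{d'},\qquad N_{\rho^{(2)}}=\Big(\frac ut\cdot\frac u{t^3}\cdot\frac u{Kt^3}\Big)^w.$$
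These are the three stated terms.

The other components contribute no more. Since $u\ge t^2$ and $w\ge2d+d'$, the first term dominates $N_{\psi^{(1)}}=u^{2d+d'}$, $N_{\alpha^{(1)}}=u^w(u/t)^d$ and $N_\tau\le u^w$. For $l\ge2$, the component $\alpha^{(l)}$ has a smaller profile and a higher level than $\psi^{(l)}$. Passing from layer $l\ge2$ to layer $l+1$ raises $x_c$ by $2T$ and raises each jump of $P_c$ by at most $T$. So layer $2$ dominates all later layers.

Substituting $u=MK^{3L+1}n^{2L}/\varepsilon$ and $t=Kn$ gives the degree $\beta$. For $L\ge2$, the third term has the highest power of $u$ and dominates for small $\varepsilon$. Setting it equal to $k$ gives $\varepsilon_k=\Lambda(Kt^7)^{-1/3}k^{-1/(3w)}$, which is the stated expression. ∎
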